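\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{mathtools,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,textwidth=145mm,textheight=225mm,centering]{geometry}

\allowdisplaybreaks[2]
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\su}{\mathrm{su}}
\newcommand{\Var}{\operatorname{Var}}

\title[Global scale comparison for Student's statistic]
      {Global scale comparison for Student's statistic under symmetric
       unimodality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $Q_{n,r}(a)$ be the probability that the squared self-normalized sum of
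$n$ independent centered uniform variables with scales $a_1,\ldots,a_n$
exceeds $r$, and put $m=(\sum a_i^2)^2/\sum a_i^4$. We prove that unequal
scales give a strictly smaller probability than equal scales whenever
$3+\frac6{35}(\frac1m+\frac1n)+C_0m^{-2}\le r<n$. The constant $C_0$ is
absolute, there is no restriction on $n$ or on the scales, and $6/35$ is
sharp. For large $m$ the two tails cross exactly once in $[1,n)$, and we
locate the crossing. This extends Lenzi's dimension comparison from deleted
observations to arbitrary scales, and from the layer $r=3+O(1/n)$ to the
whole tail. It follows that the uniform law is exactly least favorable for
the $t$ test among symmetric unimodal laws, in every sample size, at all
levels below an absolute constant. On an interval of fixed levels below
$2\{1-\Phi(\sqrt3)\}$ this fails by a margin that does not vanish as $n$
grows.
\end{abstract}

\maketitle

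\section{Introduction}\label{sec:intro}

For independent observations $X_1,\ldots,X_n$, each symmetric about zero,
consider
\begin{equation}
T_n=\frac{\sqrt n\,\bar X_n}{S_n},
\qquad
Z_n=\frac{X_1+\cdots+X_n}{(X_1^2+\cdots+X_n^2)^{1/2}},
\end{equation}
where $S_n^2$ is the unbiased sample variance. Rejecting for $|T_n|>t$ amounts
to rejecting for $Z_n^2>r$, with $r=nt^2/(n-1+t^2)$. We write
$\mathcal F_{\su}$ for the laws with an even density that does not increase on
the positive half-line. By Khintchine's theorem these are the scale mixtures
of the uniform law on $[-1,1]$ \citep[Chapter~1]{dharmadhikari1988}. With
$U,U_1,U_2,\ldots$ independent and uniform on $[-1,1]$, the size of the test
over this class is therefore governed by
\begin{equation}
Q_{n,r}(a)=\Pp\Bigl\{\Bigl(\sum_{i=1}^na_iU_i\Bigr)^2
>r\sum_{i=1}^na_i^2U_i^2\Bigr\},
\qquad
q_n(r)=Q_{n,r}(1,\ldots,1).
\end{equation}
The question is for which $r$ equal scales maximize $Q_{n,r}$.

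Following the work of \citet{efron1969} on symmetric parents,
\citet{benjamini1983} proved that the uniform parent is least favorable in
$\mathcal F_{\su}$ for $r\ge n-1$. The corresponding levels tend to zero
rapidly with $n$. The computations of \citet{basu1991} in small samples
suggested a much wider range; see also \citet{basu1995}. \citet{hendriks2006}
proposed that, with $r_{n,\alpha}$ defined by $q_n(r_{n,\alpha})=\alpha$,
\begin{equation}
\Pp_F\{Z_n^2>r_{n,\alpha}\}\le\alpha
\label{eq:calibration}
\end{equation}
for all $F\in\mathcal F_{\su}$, all $n\ge2$ and all
$\alpha<\alpha_0=2\{1-\Phi(\sqrt3)\}=0.0832\ldots$. When the $U_i$ are replaced
by normal variables, equal scales are extremal for all $r\ge3$, by a theorem
of \citet{bakirov2006}. \citet{szekely2006} formulates the problem for general
scale mixtures. For the unimodal case he refers to a manuscript with Bakirov,
which we have not seen.

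The closest earlier result is the dimension comparison of
\citet[Theorem~3.1]{lenzi2026}. It concerns the vectors with $n-k$ unit scales
and $k$ zeros, and states that, for bounded $\lambda$ and for $\delta=k/n$
bounded away from one,
\begin{equation}
\frac{n^3}k\,(q_{n-k}-q_n)\Bigl(3+\frac\lambda n\Bigr)
=\sqrt3\phi(\sqrt3)\left\{\frac{9(2-\delta)}{175(1-\delta)^2}
-\frac{3\lambda}{10(1-\delta)}\right\}+o(1).
\label{eq:lenzi}
\end{equation}
Lenzi deduced that the two tails have a crossing near three, and that
\eqref{eq:calibration} fails along a sequence of levels tending to $\alpha_0$.
His results do not say whether the tails cross again, how other scale vectors
compare, or whether \eqref{eq:calibration} holds for all $n$ at any fixed
level.

We answer these three questions. Attach to a nonconstant vector $a$ its
effective dimension $m=(\sum a_i^2)^2/\sum a_i^4\in[1,n)$, which equals $n-k$
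in Lenzi's setting. Theorem~\ref{thm:main} gives an absolute constant $C_0$
such that
\begin{equation}
Q_{n,r}(a)<q_n(r)
\qquad\text{for}\qquad
3+\frac6{35}\Bigl(\frac1m+\frac1n\Bigr)+\frac{C_0}{m^2}\le r<n.
\label{eq:headline}
\end{equation}
This holds for every $n$ and every nonconstant $a$. Once $m$ exceeds an
absolute constant, the two tails cross exactly once in $[1,n)$. The crossing is
within $O(m^{-2})$ of the left endpoint in \eqref{eq:headline} when the nonzero
scales are equal, so that, to this order, deletion is the worst configuration
of a given effective dimension. Formula \eqref{eq:lenzi} is recovered with
error $O(1/n)$.

Since $m\ge1$, \eqref{eq:headline} replaces the threshold $n-1$ of Benjamini by
a constant. In Section~\ref{sec:fixed} we conclude that \eqref{eq:calibration}
holds in all sample sizes at all sufficiently small levels, even if the
observations have different laws. We also show that it fails on an interval of
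fixed levels below $\alpha_0$, and that at any level below $\alpha_0$ it holds
for all parents supported within a small multiple of $(n/\log n)^{1/2}$
standard deviations. The absolute constants come from a compactness argument
and are not evaluated. In particular, we do not decide
\eqref{eq:calibration} at the $5\%$ level for unrestricted parents.

The proof starts from an exact integral formula for $Q_{n,r}(a)$ in which the
coordinates factor. For bounded $r$ it yields an expansion whose remainder is
proportional to the squared distance from equal weights. For large $r$ we
study a maximizing vector. If $r/n$ stays away from one, the tail is
asymptotically a product in any two of the scales. If $r/n\to1$, we use
log-concavity instead.

Several of the tools have a history. Transforms of $(\sum X_i,\sum X_i^2)$ were
applied to $Z_n$ by \citet{logan1973}. The variables $bX_i-b^2X_i^2/2$ and the
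discretization of $b$ in Section~\ref{sec:rho-small} come from
\citet{shao1997}; for the associated saddlepoint approximation see
\citet{jing2004}. Lemma~\ref{lem:ratio} is a smooth form of the Gibbs
conditioning principle, for which see \citet{diaconis1988}.

\section{Cone probabilities and an inversion formula}\label{sec:cone}

The letters $c,C$ denote positive constants that may change from line to line.
The event defining $Q_{n,r}(a)$ consists of two opposite copies of the convex
cone
\[
K=\Bigl\{x\in\R^n:\sum_ix_i>\sqrt r\,|x|\Bigr\}.
\]
Thus $Q_{n,r}(a)=2\Pp_a(K)$, where $\Pp_a$ is the law of
$(a_1U_1,\ldots,a_nU_n)$. The function $Q_{n,r}$ is symmetric and invariant
under a common rescaling. For $r>1$ it is continuous on
$[0,\infty)^n\setminus\{0\}$, because $\Pp_a(\partial K)=0$, and so it attains
its maximum.

Put $\xi(y)=y-y^2/2\le1/2$ and define the entire function
\begin{equation}
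M(\zeta,u)=\E e^{\zeta\xi(\sqrt u\,U)}
=\int_0^1\cosh(\zeta\sqrt u\,y)\,e^{-\zeta uy^2/2}\,dy.
\label{eq:M}
\end{equation}
Given a measurable function $\tau(s)>0$, write $\zeta=\tau(s)+it$ and
\begin{equation}
d\nu_r=\frac{\sqrt r}{(2\pi)^{3/2}}\,\zeta^{-1/2}e^{-\zeta r/2}\,dt\,\frac{ds}s,
\qquad t\in\R,\ s>0.
\end{equation}
Integrals against $\nu_r$ are taken first in $t$.

\begin{lemma}[inversion]\label{lem:inversion}
Let $S$ and $V>0$ be random variables. Suppose that, for each $s>0$, the
transform $\E\exp\{\zeta(\sqrt s\,S-sV/2)\}$ exists and is integrable in $t$.
Then
\begin{equation}
2\Pp\{S>\sqrt{rV}\}=\int\E e^{\zeta(\sqrt s\,S-sV/2)}\,d\nu_r.
\label{eq:inversion}
\end{equation}
In particular, if at least three scales are positive, then for every choice of
$\tau(\cdot)$,
\begin{equation}
Q_{n,r}(a)=\int\prod_{i=1}^nM(\zeta,sa_i^2)\,d\nu_r.
\label{eq:rep}
\end{equation}
\end{lemma}

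\begin{proof}
Let $Y_s=\sqrt s\,S-sV/2$, and read $y_+^{-1/2}$ as zero for $y\le0$. The
substitution $\gamma=s^{-1/2}$ gives
\[
\int_0^\infty\Bigl(Y_s-\frac r2\Bigr)_+^{-1/2}\frac{ds}s
=2\int_0^\infty\Bigl(\gamma S-\frac V2-\frac{r\gamma^2}2\Bigr)_+^{-1/2}d\gamma
=2\pi\sqrt{\frac2r}\,\one_{\{S>\sqrt{rV}\}}.
\]
Indeed, the quadratic has two distinct positive roots exactly when
$S>\sqrt{rV}$, and the integral between them is an arcsine integral. By Fourier
inversion, $Y_s$ has density
$(2\pi)^{-1}\int e^{-\zeta y}\,\E e^{\zeta Y_s}\,dt$. Since
$\int_0^\infty y^{-1/2}e^{-\zeta y}dy=\sqrt{\pi/\zeta}$, Fubini's theorem gives
\[
\E\Bigl(Y_s-\frac r2\Bigr)_+^{-1/2}
=\frac1{2\sqrt\pi}\int\zeta^{-1/2}e^{-\zeta r/2}\,\E e^{\zeta Y_s}\,dt.
\]
Integration in $s$ proves \eqref{eq:inversion}. The integrability needed for
\eqref{eq:rep} follows from \eqref{eq:decay} below.
\end{proof}

\begin{lemma}[bounds for one factor]\label{lem:factor}
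Let $\zeta=\tau+it$, $\tau>0$ and $u\ge0$. Then
\begin{gather}
M(\tau,u)\le\min\{e^{\tau/2},e^{\tau^2u/6}\},
\qquad M(1/2,u)\le(1+cu)^{-1/2},
\label{eq:real}\\
|\partial_u^jM(\zeta,u)|\le(|\zeta|+|\zeta|^2)^jM(\tau,u),\qquad j\ge0.
\label{eq:derivative}
\end{gather}
For each $\Theta\ge1$ there is $c=c(\Theta)>0$ such that, if $\tau\ge1/\Theta$
and $\tau^2(u\wedge1)\le\Theta^2$,
\begin{equation}
|M(\zeta,u)|\le M(\tau,u)\{1+ct^2(u\wedge1)\}^{-1/4}.
\label{eq:decay}
\end{equation}
\end{lemma}

\begin{proof}
The first bound follows from $\xi(y)\le\min(1/2,y)$ and
$\E e^{xU}\le e^{x^2/6}$. The second follows from
$M(1/2,u)\le\int_0^1e^{-uy^2/8}dy$. The function $k(x)=\cosh\sqrt x$ satisfies
$k'(x)=\frac12\int_0^1k(xy^2)\,dy$, so by induction
$|k^{(j)}(z^2)|\le\cosh(\operatorname{Re}z)$ for all $j$. Leibniz's rule in
\eqref{eq:M} now gives \eqref{eq:derivative}.

For \eqref{eq:decay} let $u>0$, $d=\sqrt{u\wedge1}$, $x=td$ and
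$p(y)=y-dy^2/2$. Then $M(\zeta,u)/M(\tau,u)=\E e^{ixp(W)}$, where $W$ has
density proportional to $e^{\tau dp(y)}$ on $|y|\le\sqrt u/d$. If $u\le1$, the
support is $[-1,1]$ and $\tau d\le\Theta$. If $u>1$, then $d=1$ and
$1/\Theta\le\tau\le\Theta$. In both cases the density is unimodal, at most $C$
everywhere, and at least $c$ on $[-1,1]$.

We use van der Corput's lemma \citep[Chapter~VIII, \S1.2]{stein1993}: on an
interval where $|p^{(j)}|\ge1/2$, with $j=2$, or with $j=1$ and $p'$ monotone,
$|\int e^{ixp}\psi|\le C|x|^{-1/j}(\sup|\psi|+\int|\psi'|)$. It applies on the
support of $W$ with $j=1$ if $d\le1/2$, and with $j=2$ otherwise. Hence
$|\E e^{ixp(W)}|\le C|x|^{-1/2}$ for $|x|\ge1$. Also $1/2\le p'\le1$ on
$[0,1/2]$, so the law of $p(W)$ dominates a fixed multiple of the uniform law
on $[0,1/4]$. This gives $|\E e^{ixp(W)}|\le1-c(x^2\wedge1)$ for all $x$.
Together the two bounds imply \eqref{eq:decay}.
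\end{proof}

Products of these bounds will be estimated by Bernoulli's inequality,
\begin{equation}
1+\lambda x\ge(1+x)^\lambda\qquad(x\ge0,\ 0\le\lambda\le1).
\label{eq:bernoulli}
\end{equation}

\section{Scale comparison over the whole tail}\label{sec:main}

For a nonconstant $a\in[0,\infty)^n$ put $w_i=a_i^2/\sum_ja_j^2$,
$p_k=\sum_iw_i^k$, and
\begin{equation}
m=\frac1{p_2},\qquad
D=\frac1m-\frac1n=\sum_i\Bigl(w_i-\frac1n\Bigr)^2,\qquad
h=\frac{p_3-p_2^2}D.
\end{equation}
Since $hD=\sum_iw_i(w_i-p_2)^2\le\sum_iw_i(w_i-1/n)^2$, we have
\begin{equation}
0\le h\le\max_iw_i\le m^{-1/2},
\label{eq:h}
\end{equation}
and $h=0$ exactly when the nonzero scales are equal. With $x=\sqrt r$ and the
Hermite polynomials $H_j=(-1)^j\phi^{(j)}/\phi$, let
\begin{equation}
\begin{gathered}
A(r)=-\frac3{10}\phi(x)H_3(x),\qquad
B_1(r)=\phi(x)\Bigl\{\frac9{400}H_7(x)-\frac{18}{25}H_3(x)\Bigr\},\\
B_2(r)=\frac6{35}\phi(x)\{H_5(x)+4H_3(x)\},\qquad B=B_1+B_2.
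\end{gathered}
\label{eq:coefficients}
\end{equation}
The function $A$ has the sign of $3-r$. Writing $\phi_0=\sqrt3\phi(\sqrt3)$,
\begin{equation}
A'(3)=-\frac3{10}\phi_0,\qquad
B(3)=\frac9{175}\phi_0,\qquad
B_2(3)=-\frac{36}{35}\phi_0.
\label{eq:at3}
\end{equation}

\begin{theorem}[scale comparison]\label{thm:main}
There are absolute constants $C_0$ and $m_0$ such that the following statements
hold for every $n\ge2$ and every nonconstant $a\in[0,\infty)^n$.
\begin{enumerate}
\item[(i)] One has $Q_{n,r}(a)<q_n(r)$ whenever
\begin{equation}
3+\frac6{35}\Bigl(\frac1m+\frac1n\Bigr)+\frac{C_0}{m^2}\le r<n.
\label{eq:range}
\end{equation}
\item[(ii)] If $m\ge m_0$, there is a point $r^*(a)\in(1,n)$ such that
$Q_{n,r}(a)-q_n(r)$ is positive for $1\le r<r^*(a)$ and negative for
$r^*(a)<r<n$. With an absolute implied constant,
\begin{equation}
r^*(a)=3+\frac6{35}\Bigl(\frac1m+\frac1n\Bigr)-\frac{24}7h
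+O\Bigl(\frac1{m^2}+\frac h{\sqrt m}\Bigr).
\label{eq:crossing}
\end{equation}
\item[(iii)] If $m\ge m_0$ and $1\le r\le r_1$, then
\begin{equation}
\frac{Q_{n,r}(a)-q_n(r)}D
=A(r)+B(r)\Bigl(\frac1m+\frac1n\Bigr)+B_2(r)h
+O\Bigl(\frac1{m^2}+\frac h{\sqrt m}\Bigr).
\label{eq:expansion}
\end{equation}
The derivative in $r$ of the remainder obeys the same bound, and the implied
constants depend only on $r_1$.
\end{enumerate}
\end{theorem}

\begin{corollary}[dimension comparison]\label{cor:dimension}
For all integers $1\le m<n$, one has $q_m(r)<q_n(r)$ in the range
\eqref{eq:range}. If $m\ge m_0$, then $q_m-q_n$ has exactly one zero in
$[1,n)$, located at
\[
3+\frac6{35}\Bigl(\frac1m+\frac1n\Bigr)+O(m^{-2}).
\]
Moreover, \eqref{eq:lenzi} holds with $O(1/n)$ in place of $o(1)$.
\end{corollary}

\begin{proof}
Take $m$ unit scales and $k=n-m$ zeros, so that $h=0$. For the last assertion,
note that $n^3D/k=n/(1-\delta)$ and $1/m+1/n=(2-\delta)/\{n(1-\delta)\}$, and
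insert \eqref{eq:at3} in \eqref{eq:expansion}.
\end{proof}

\subsection{Pairwise derivatives}

In this section we choose $\tau(s)=\max(s^{-1/2},1/2)$ and put
$\kappa=s|\zeta|^2$. Then $\kappa\ge1$ and $s|\zeta|\le2\kappa$. For $s\le4$ we
have $\kappa=1+st^2$ and $|e^{-\zeta r/2}|\le e^{-1/(2\sqrt s)}$ when $r\ge1$,
while for $s\ge4$ we have $\kappa=s(1/4+t^2)$. It follows that
\begin{equation}
\int(1+|\zeta|)\,\kappa^{-2}\,|d\nu_r|\le C\qquad(1\le r\le r_1),
\label{eq:integrable}
\end{equation}
with an integrable majorant independent of $r$.

Next,
\begin{equation}
|M(\zeta,su)|\le e^{2u}(1+c\kappa u)^{-1/4}\qquad(0\le u\le1).
\label{eq:kappa-decay}
\end{equation}
To see this, apply Lemma~\ref{lem:factor} with $\Theta=2$. For $s\le4$, use
$M(\tau,su)\le e^{u/6}$ and $su\wedge1\ge su/4$. For $s\ge4$, use
$(1+csu)\{1+ct^2(su\wedge1)\}\ge1+c^2\kappa u$, which holds for $c\le1$.

By \eqref{eq:M}, $|M(\zeta,su)-1|\le1/2$ for complex $|u|\le c/\kappa$.
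Cauchy's estimates give
\begin{equation}
\log M(\zeta,su)=\beta u+\sum_{k\ge2}\beta_ku^k,\qquad
|\beta_k|\le(C\kappa)^k,
\label{eq:log}
\end{equation}
where $\beta=s(\zeta^2-\zeta)/6$ satisfies
$\operatorname{Re}\beta\le(2-\kappa)/6$. Regarding $p_2$ and $p_3$ as functions
of $w$, define
\begin{equation}
\mathcal R(w)=\prod_{i=1}^nM(\zeta,sw_i)
-e^\beta\Bigl\{1+\beta_2p_2+\frac12\beta_2^2p_2^2+\beta_3p_3\Bigr\}.
\end{equation}

\begin{lemma}[pairwise remainder]\label{lem:pairwise}
If $w$ is a probability vector with $p_2\le64^{-2}$, then for all $i,j$,
\[
|(\partial_i-\partial_j)\mathcal R(w)|
\le C\kappa^{-2}|w_i-w_j|\,(p_3+w_i^2+w_j^2).
\]
\end{lemma}

\begin{proof}
Write $\mathcal M$ for the product. Applied to the subtracted term, the
operator $\partial_i-\partial_j$ gives
\begin{equation}
(w_i-w_j)\,e^\beta\{2\beta_2+2\beta_2^2p_2+3\beta_3(w_i+w_j)\}.
\label{eq:model}
\end{equation}
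Fix a small absolute constant $c_1$, and suppose first that
$\kappa^2p_2\le c_1$. Then $\kappa w_k\le\sqrt{c_1}$ for all $k$. From
\eqref{eq:log} and $p_2^2\le p_3\le p_2^{3/2}$ we obtain
\begin{align*}
\mathcal M&=e^\beta\{1+\beta_2p_2+O(\kappa^4p_3)\},\\
(\partial_i-\partial_j)\mathcal M
&=(w_i-w_j)\,\mathcal M\,
\{2\beta_2+3\beta_3(w_i+w_j)+O(\kappa^4(w_i^2+w_j^2))\}.
\end{align*}
The second expression differs from \eqref{eq:model} by at most
$C\kappa^6e^{-\kappa/6}|w_i-w_j|(p_3+w_i^2+w_j^2)$, which is enough.

Now suppose that $\kappa^2p_2>c_1$. All weights are at most $1/64$, and those
with $k\ne i,j$ sum to at least $1/2$. By \eqref{eq:kappa-decay} and
\eqref{eq:bernoulli},
\[
\prod_{k\ne i,j}|M(\zeta,sw_k)|\le e^2(1+c\kappa/64)^{-8}.
\]
By \eqref{eq:derivative}, $f(u)=M(\zeta,su)$ satisfies $|f^{(l)}|\le C\kappa^l$
on $[0,1]$ for $l\le2$. Hence
$|f'(w_i)f(w_j)-f(w_i)f'(w_j)|\le C\kappa^2|w_i-w_j|$. So both
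$(\partial_i-\partial_j)\mathcal M$ and \eqref{eq:model} are
$O(\kappa^{-6}|w_i-w_j|)$. Finally $\kappa^{-4}\le Cp_2^2\le Cp_3$.
\end{proof}

\subsection{Proof of the scale comparison}

We begin with (iii), assuming $m\ge64^2$. Put $\delta_i=w_i-1/n$ and
$w(\lambda)=n^{-1}\one+\lambda\delta$ for $0\le\lambda\le1$. By convexity, $p_2$
and $p_3$ are largest on this segment at $\lambda=1$; below they denote their
values there. Since $\sum_i\delta_i=0$,
\[
\frac d{d\lambda}\mathcal R(w(\lambda))
=\frac1{2n}\sum_{i,j}(\delta_i-\delta_j)\,
(\partial_i-\partial_j)\mathcal R(w(\lambda)).
\]
We have $w_i(\lambda)^2\le w_i^2+n^{-2}\le w_i^2+p_3$ and
$n^{-1}\sum_j(\delta_i-\delta_j)^2=\delta_i^2+D/n$. Lemma~\ref{lem:pairwise} and
$p_2/n\le p_3$ therefore give
\[
|\mathcal R(w)-\mathcal R(n^{-1}\one)|
\le C\kappa^{-2}\Bigl(Dp_3+\sum_iw_i^2\delta_i^2\Bigr).
\]
Here $p_3=m^{-2}+hD\le m^{-2}+h/m$. If $w_i\le2p_2$, then
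$w_i^2\delta_i^2\le4m^{-2}\delta_i^2$. If $w_i>2p_2$, then
$0<\delta_i\le2(w_i-p_2)$, so $w_i^2\delta_i^2\le4m^{-1/2}w_i(w_i-p_2)^2$.
Summing, we find
\begin{equation}
|\mathcal R(w)-\mathcal R(n^{-1}\one)|
\le C\kappa^{-2}D\,(m^{-2}+hm^{-1/2}).
\label{eq:remainder}
\end{equation}
Appendix~\ref{app:coefficients} shows that
\begin{equation}
\int e^\beta\beta_2\,d\nu_r=A(r),\qquad
\frac12\int e^\beta\beta_2^2\,d\nu_r=B_1(r),\qquad
\int e^\beta\beta_3\,d\nu_r=B_2(r).
\label{eq:identify}
\end{equation}
Thus, by \eqref{eq:rep},
\[
Q_{n,r}(a)-q_n(r)=AD+B_1(p_2^2-n^{-2})+B_2(p_3-n^{-2})
+\int\{\mathcal R(w)-\mathcal R(n^{-1}\one)\}\,d\nu_r.
\]
Since $p_2^2-n^{-2}=D(1/m+1/n)$ and $p_3-p_2^2=hD$, the estimates
\eqref{eq:integrable} and \eqref{eq:remainder} prove \eqref{eq:expansion}.
Differentiation in $r$ multiplies $d\nu_r$ by $1/(2r)-\zeta/2$, which
\eqref{eq:integrable} allows. This proves (iii).

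For (ii) we use Theorem~\ref{thm:remote} below, whose proof does not depend on
this section. It supplies an absolute $r_0$, which we take to be at least four,
such that the difference is negative on $[r_0,n)$. Take $m_0\ge r_0$ and apply
(iii) with $r_1=r_0$. By \eqref{eq:h}, the left side of \eqref{eq:expansion} is
within $O(1/m+h)=O(m^{-1/2})$ of $A$ in $C^1[1,r_0]$. The only zero of $A$ in
this interval is the simple zero at three. For $m_0$ large, the difference
therefore has exactly one zero $r^*$, with the stated signs, and
$r^*-3=O(1/m+h)$. Taylor expansion at three gives
\[
0=A'(3)(r^*-3)+B(3)\Bigl(\frac1m+\frac1n\Bigr)+B_2(3)h
+O(m^{-2}+hm^{-1/2}),
\]
and \eqref{eq:at3} yields \eqref{eq:crossing}.

Enlarge $m_0$ so that the term $O(hm^{-1/2})$ in \eqref{eq:crossing} is at most
$24h/7$. Then (i) follows from (ii) for $m\ge m_0$. For $m<m_0$ it follows from
Theorem~\ref{thm:remote}, provided that $C_0\ge r_0m_0^2$.
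\qed

\section{Remote tails}\label{sec:remote}

\begin{theorem}[dimension-free threshold]\label{thm:remote}
There is an absolute constant $r_0$ such that $Q_{n,r}(a)<q_n(r)$ whenever
$r_0\le r<n$ and $a\in[0,\infty)^n$ is nonconstant.
\end{theorem}

If the theorem is false, there is a sequence of pairs $(n,r)$ with $r<n$ and
$r\to\infty$ for which $Q_{n,r}$ has a nonconstant maximizer. Passing to a
subsequence, we assume that $r/n\to\rho\in[0,1]$. All limits in this section
are taken along this sequence, and constants may depend on $\rho$. The first
three subsections give a contradiction when $\rho<1$, and the last when
$\rho=1$.

\subsection{The optimal scale of one coordinate}

For $\tau>0$ let $\ell(\tau,u)=\log M(\tau,u)$. This function is strictly convex
in $\tau$ if $u>0$. Completing the square in \eqref{eq:M} shows that
\begin{equation}
\ell(\tau,u)=-\tfrac12\log(1+u)+O(1)\qquad(u\ge0),
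\label{eq:ell-large}
\end{equation}
locally uniformly in $\tau>0$.

\begin{lemma}[choice of the tilt]\label{lem:tilt}
Let $0\le\rho<1$. There are $\theta\ge1$ and $u_*\ge0$ such that $u_*$ is the
unique maximizer of $\ell(\theta,\cdot)$ on $[0,\infty)$, and
$\ell_u(\theta,u_*)=0>\ell_{uu}(\theta,u_*)$. For $\rho=0$ one can take
$(\theta,u_*)=(1,0)$. For $\rho>0$ one can arrange that $u_*>0$ and
$\ell_\tau(\theta,u_*)=\rho/2$.
\end{lemma}

\begin{proof}
With $k(y)=\cosh(\tau y)e^{-\tau y^2/2}$ we have
\[
x^2\frac d{dx}M(\tau,x^2)=\int_0^xyk'(y)\,dy,
\qquad \frac{k'(y)}{k(y)}=\tau\{\tanh(\tau y)-y\}.
\]
For $\tau=1$ the integral is negative, and $M(1,u)=1-u^2/60+O(u^3)$. This
settles the case $\rho=0$.

For $\tau>1$, $k'$ is first positive and then negative, and the integral tends
to $-\int_0^\infty k<0$. It thus has exactly one positive zero, at which its
derivative is negative. So $\ell(\tau,\cdot)$ has a unique maximizer
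$u_\tau>0$, which is nondegenerate and hence smooth in $\tau$. The derivative
of $\ell(\tau,u_\tau)$ is $\ell_\tau(\tau,u_\tau)$. As $\tau\downarrow1$, the
inequality $\ell(\tau,u_\tau)\ge0$, \eqref{eq:ell-large} and the case $\tau=1$
force $u_\tau\to0$, so this derivative tends to zero. As $\tau\to\infty$ its
upper limit is at least $1/2$, because
$\ell(\tau,u_\tau)\ge\ell(\tau,1)\sim\tau/2$. It therefore takes the value
$\rho/2$.
\end{proof}

Put $L=u_*+1$ and $\omega(u)=\log\{1+(u-u_*)^2\}$. The lemma, Taylor's formula
on $[0,L]$ and \eqref{eq:ell-large} give, for all $u\ge0$,
\begin{gather}
\ell(\theta,u_*)-\ell(\theta,u)\ge c\,\omega(u),
\label{eq:deficit}\\
\ell(\tau,su)=\ell(\tau,su_*)+s\ell_u(\tau,su_*)\{(u\wedge L)-u_*\}
+O(\omega(u)),
\label{eq:taylor}
\end{gather}
the latter locally uniformly in $(\tau,s)\in(0,\infty)^2$. Define
\begin{equation}
\begin{aligned}
v&=u_*/\rho,&\Lambda(\tau,s)&=\rho^{-1}\ell(\tau,su_*)-\tau/2
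&&\text{if }\rho>0,\\
v&=3,&\Lambda(\tau,s)&=s(\tau^2-\tau)/2-\tau/2&&\text{if }\rho=0,
\end{aligned}
\end{equation}
and let $I=-\Lambda(\theta,1)$. Then
\begin{equation}
\Lambda_{\tau\tau}>0,\qquad\Lambda_\tau(\theta,1)=0,\qquad
\inf_{\tau>0}\Lambda(\tau,s)<-I\quad(s\ne1).
\label{eq:saddle}
\end{equation}
For $\rho>0$ the last inequality is seen at $\tau=\theta$. For $\rho=0$ it
follows from $\Lambda(1,s)=-1/2=-I$ and $\Lambda_\tau(1,s)=(s-1)/2$. Also
$I>0$, since $\Lambda(0+,1)=0$.

\subsection{Two free coordinates}

Call a sequence of vectors $u\in[0,\infty)^n$ \emph{regular} if
\begin{equation}
\sum_i\omega(u_i)=o(r),\qquad\sum_i(u_i\wedge L)=vr+o(r).
\label{eq:regular}
\end{equation}
For a function on $[0,\infty)^2$, let $\|\cdot\|$ be the sum of the supremum
norms of the function and of its partial derivatives of orders one and two. Put
$G_{\zeta,s}(x,y)=M(\zeta,sx)M(\zeta,sy)$.

\begin{lemma}[asymptotic product form]\label{lem:ratio}
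Let $u$ be regular and
\[
\Psi(x,y)=Q_{n,r}\bigl(\sqrt x,\sqrt y,\sqrt{u_3},\ldots,\sqrt{u_n}\bigr).
\]
There are numbers $\Gamma=e^{-Ir+o(r)}$ such that
$\|\Psi/\Gamma-G_{\theta,1}\|\to0$.
\end{lemma}

\begin{proof}
By \eqref{eq:rep}, $\Psi$ is $\sqrt r\,(2\pi)^{-3/2}$ times
\begin{equation}
\int_0^\infty\!\!\int_\R G_{\zeta,s}\,\Pi(\zeta,s)\,dt\,\frac{ds}s,
\qquad
\Pi(\zeta,s)=\zeta^{-1/2}e^{-\zeta r/2}\prod_{i\ge3}M(\zeta,su_i).
\label{eq:Psi}
\end{equation}
We choose $\tau(s)$ separately in four ranges. The estimates will show that the
integral converges absolutely in $\|\cdot\|$, which justifies differentiation
under the integral sign.

Three facts are used throughout. First, \eqref{eq:real} and
\eqref{eq:derivative} give
\begin{equation}
\|G_{\zeta,s}\|\le Ce^\tau(1+s|\zeta|+s|\zeta|^2)^2.
\label{eq:G}
\end{equation}
By \eqref{eq:derivative} and \eqref{eq:ell-large}, $\partial_u^jM(\zeta,u)\to0$
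as $u\to\infty$, locally uniformly in $\operatorname{Re}\zeta>0$. Hence
$(\zeta,s)\mapsto G_{\zeta,s}$ is continuous in norm.

Second, \eqref{eq:regular} remains true when the indices $1$ and $2$ are
omitted. Together with \eqref{eq:taylor} and $\ell_u(\tau,0)=(\tau^2-\tau)/6$,
it gives
\begin{equation}
\Lambda_n(\tau,s):=\frac1r\sum_{i\ge3}\ell(\tau,su_i)-\frac\tau2
\longrightarrow\Lambda(\tau,s)
\label{eq:Lambda}
\end{equation}
locally uniformly on $(0,\infty)^2$.

Third, only $o(r)$ of the $u_i$ exceed $L$, and the sum of the others is
$vr+o(r)$. Write $\Pi(\zeta,s)=\zeta^{-1/2}e^{r\Lambda_n(\tau,s)}\chi(t)$. Apply
\eqref{eq:decay} and \eqref{eq:bernoulli} to the factors with $u_i\le L$, using
$su_i\wedge1\ge(s\wedge1)u_i/L$, and use $|M(\zeta,u)|\le M(\tau,u)$ for the
rest. This gives
\begin{equation}
|\chi(t)|\le\{1+ct^2(s\wedge1)\}^{-cr},
\label{eq:chi}
\end{equation}
with a fixed $c$ as long as $\tau$ is bounded away from zero and
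$\tau^2(s\wedge1)$ is bounded.

\emph{The range $|s-1|\le\eta$.} By \eqref{eq:saddle} we can fix
$\eta\in(0,1/2)$ so that, in this range, $\Lambda(\cdot,s)$ has a minimizer
$\theta(s)>0$, continuous in $s$, with $\theta(1)=\theta$. By convexity and
\eqref{eq:Lambda}, $\Lambda_n(\cdot,s)$ eventually has a minimizer, and it
converges uniformly to $\theta(s)$. We take this minimizer as $\tau(s)$.

The function $\chi$ is the characteristic function of
$\sum_{i\ge3}\xi(Y_i)-r/2$, where the $Y_i$ are independent and $Y_i$ has the
law $N(1,1/\tau)$ conditioned on $[-\sqrt{su_i},\sqrt{su_i}]$; here $Y_i=0$ if
$u_i=0$. Our choice of $\tau$ makes this sum centered. For $j=2,3$ we have
$\E|\xi(Y_i)|^j\le C(u_i\wedge1)$. So the variance $\sigma_s^2$ and the sum of
the third absolute central moments are $O(r)$. Letting $t\to0$ in
\eqref{eq:chi} gives $\sigma_s^2\ge cr$. By Lyapunov's theorem,
$\chi(t/\sigma_s)\to e^{-t^2/2}$ for each $t$, uniformly in $s$. By
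\eqref{eq:chi} and \eqref{eq:bernoulli},
$|\chi(t/\sigma_s)|\le(1+ct^2)^{-4}$. Dominated convergence, with \eqref{eq:G}
and the continuity of $G$, now gives
\[
\int_\R G_{\zeta,s}\,\Pi(\zeta,s)\,dt=J(s)\{G_{\theta(s),s}+o(1)\},
\qquad
J(s)=\sqrt{\frac{2\pi}{\tau(s)}}\;\frac{e^{r\Lambda_n(\tau(s),s)}}{\sigma_s},
\]
in norm and uniformly in $s$. The weight $J(s)$ is positive and equals
$\exp\{r\Lambda(\theta(s),s)+o(r)\}$ uniformly. By \eqref{eq:saddle}, the
continuous function $\Lambda(\theta(s),s)$ attains its maximum $-I$ only at
$s=1$. The measure $J(s)\,ds/s$ thus has mass $\Gamma'=e^{-Ir+o(r)}$ and, once
normalized, concentrates at $s=1$. This range contributes
$\Gamma'\{G_{\theta,1}+o(1)\}$ to \eqref{eq:Psi}.

\emph{The range $s>s_0$.} Here $s_0\ge2$ is a large constant. Take $\tau=1/2$.
By \eqref{eq:real}, \eqref{eq:bernoulli}, \eqref{eq:G} and \eqref{eq:chi},
\[
\|G_{\zeta,s}\|\,|\Pi(\zeta,s)|
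\le Cs^2(1+t^2)^2(1+cs)^{-cr}(1+ct^2)^{-cr},
\]
with constants independent of $s_0$. For $s_0$ large, the contribution is
$O(e^{-(I+1)r})$.

\emph{The range $s<1/s_0$.} Take $\tau=s^{-1/2}$. Bound $M(\tau,su_i)$ by
$e^{u_i/6}$ if $u_i\le L$, and by $e^{\tau/2}$ for the $o(r)$ other indices.
Then
\[
\|G_{\zeta,s}\|\,|\Pi(\zeta,s)|
\le Ce^{\tau+Cr-\tau r/3}(1+st^2)^2(1+cst^2)^{-cr},
\]
again with constants independent of $s_0$. The contribution is at most
$C\int_{\sqrt{s_0}}^\infty e^{\tau+Cr-\tau r/3}d\tau$, which is
$O(e^{-(I+1)r})$ for $s_0$ large.

\emph{The remaining range.} Fix $s_0$. By \eqref{eq:saddle} and compactness,
there are $\varepsilon>0$ and a measurable choice of $\tau(s)$, with finitely
many values, such that $\Lambda(\tau(s),s)\le-I-2\varepsilon$ whenever
$1/s_0\le s\le s_0$ and $|s-1|\ge\eta$. By \eqref{eq:G}--\eqref{eq:chi}, the
contribution is $O(e^{-(I+\varepsilon)r})$.

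The last three contributions are $o(\Gamma')$, so we may take
$\Gamma=\sqrt r\,(2\pi)^{-3/2}\Gamma'$.
\end{proof}

\subsection{The case $\rho<1$}\label{sec:rho-small}

The constant vector $u_i=vr/n$ is regular, and its entries tend to $u_*$.
Lemma~\ref{lem:ratio} therefore gives $q_n(r)=e^{-Ir+o(r)}$. Let $a$ be the
nonconstant maximizer, so that $\Pp_a(K)\ge e^{-Ir+o(r)}$. We first show that a
multiple of $(a_i^2)$ is regular.

Normalize by $\sum a_i^2=1$, and put $S=\sum a_iU_i$ and
$V=\sum a_i^2U_i^2\le1$. Jensen's inequality gives
$\E V^{-1/4}\le\E|U|^{-1/2}=2$. Hence the event $V\le e^{-4(I+1)r}$ has
probability at most $2e^{-(I+1)r}$. Off this event, some point $b$ of a fixed
geometric grid with $O(r^2)$ points satisfies
$\lambda:=b\sqrt{V/r}\in[1,1+1/r]$. If also $S>\sqrt{rV}$, then
\[
bS-b^2V/2>r(\lambda-\lambda^2/2)\ge r/2-1.
\]
Consequently there is a deterministic $b$ such that, with $u_i=b^2a_i^2$,
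\[
\Pp\Bigl\{\sum_i\xi(\sqrt{u_i}\,U_i)>\frac r2-1\Bigr\}\ge e^{-Ir+o(r)}.
\]
By Markov's inequality, for every fixed $\tau>0$,
\begin{equation}
\frac1r\sum_i\ell(\tau,u_i)-\frac\tau2\ge-I-o(1).
\label{eq:chernoff}
\end{equation}
Since $(n/r)\ell(\theta,u_*)-\theta/2\to-I$, the case $\tau=\theta$ and
\eqref{eq:deficit} give the first condition in \eqref{eq:regular}. If $\rho>0$,
the second condition follows from the first by the Cauchy--Schwarz inequality.
If $\rho=0$, put $z_n=(3r)^{-1}\sum_i(u_i\wedge1)$. By \eqref{eq:taylor},
inequality \eqref{eq:chernoff} reads $(\tau-1)(z_n\tau-1)\ge-o(1)$. Taking
$\tau$ close to one on either side shows that $z_n\to1$. So $u$ is regular in
both cases.

Relabel the coordinates so that $u_1\ne u_2$, and apply Lemma~\ref{lem:ratio}.
The point $(u_1,u_2)$ maximizes $\Psi$ on the quadrant. The limit
$G_{\theta,1}$ vanishes at infinity and has the unique maximizer $(u_*,u_*)$.
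Hence $(u_1,u_2)\to(u_*,u_*)$. By Lemma~\ref{lem:tilt}, the Hessian of
$G_{\theta,1}$ at this point is diagonal and negative definite. Since second
derivatives converge uniformly, $\Psi$ is eventually strictly concave on a
fixed convex neighborhood of $(u_*,u_*)$ in the quadrant. But $\Psi$ is
symmetric, so this neighborhood contains the two distinct maximizers
$(u_1,u_2)$ and $(u_2,u_1)$. This is a contradiction.

\subsection{The case $\rho=1$}

Put $\varepsilon=\sqrt{1-r/n}\to0$. We write the cone as a union of balls,
\begin{equation}
K=\bigcup_{\gamma>0}\{x:|x-\gamma\one|<\gamma\varepsilon\sqrt n\};
\label{eq:balls}
\end{equation}
compare \citet[Section~2]{szekely2006}. Indeed, the inequality defining the
ball is $|x|^2+r\gamma^2<2\gamma\sum x_i$. It implies $x\in K$, and each
$x\in K$ satisfies it with $\gamma=\gamma(x):=r^{-1}\sum x_i$.

Let $a$ be the nonconstant maximizer. Since $Q_{n,r}(a)>0$, more than $r$ scales
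are positive. We may therefore rescale so that at least $n/2$ scales are at
most one and at least $n/2$ are at least one. Let $X_j$ denote the coordinates,
let $\mu_a=\Pp_a(\,\cdot\mid K)$, and for $x\in\R$ put
\[
g_j(x)=\frac{\Pp_a\{(X_1,\ldots,X_{j-1},x,X_{j+1},\ldots,X_n)\in K\}}{\Pp_a(K)}.
\]
This function is continuous. It is log-concave because marginals of log-concave
functions are log-concave \citep{prekopa1973}. If $a_j>0$, then under $\mu_a$
the variable $X_j$ has density $g_j/(2a_j)$ on $[-a_j,a_j]$. Replacing $a_j$ by
$b$ multiplies $Q_{n,r}(a)$ by $\E g_j(bU)$. Maximality and the first-order
condition thus give
\begin{equation}
\E g_j(bU)\le1\quad(b\ge0),\qquad g_j(a_j)+g_j(-a_j)=2,
\label{eq:stationary}
\end{equation}
the second relation being trivial if $a_j=0$.

\begin{lemma}[concentrated coordinates]\label{lem:largest}
If $a_j>0$ and $\mu_a\{X_j>0.9a_j\}\ge3/4$, then $a_j=\max_ka_k$.
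\end{lemma}

\begin{proof}
Suppose that $a_k>a_j$. Let $g(x,y)$ be the probability of $K$ when $X_j$ and
$X_k$ are replaced by $x$ and $y$, divided by $\Pp_a(K)$. This function is
symmetric, so
\[
2a_kg_j(x)=\int_{-a_k}^{a_k}g(x,y)\,dy
\ge\int_{-a_j}^{a_j}g(x,y)\,dy=2a_jg_k(x).
\]
With \eqref{eq:stationary} this gives $g_j(a_k)+g_j(-a_k)\ge2a_j/a_k$.

On the other hand, the hypothesis forces $g_j\ge15>2e^2$ at some point of
$[-a_j,a_j]$, whereas $g_j(\pm a_j)\le2$. By log-concavity,
$g_j(\pm a_k)\le g_j(\pm a_j)e^{1-a_k/a_j}$. Hence
$g_j(a_k)+g_j(-a_k)\le2e^{1-a_k/a_j}<2a_j/a_k$, a contradiction.
\end{proof}

\begin{lemma}[concentration on average]\label{lem:average}
Suppose that $a'$ differs from $a$ in at most one coordinate and that
$\Pp_{a'}(K)\ge\Pp_a(K)/8$. Then $n^{-1}\int|x-\one|^2\,d\mu_{a'}\to0$.
\end{lemma}

\begin{proof}
At least $n/3$ entries of $a'$ are at most one. So, on the support of
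$\mu_{a'}$, \eqref{eq:balls} gives
$(\gamma(x)-1)_+\le\sqrt3\,\varepsilon\gamma(x)$, and $\gamma(x)\le1+o(1)$
uniformly.

For a lower bound fix $0<s<b<1$. Let $f$ be the odd function with
\[
f'(y)=\exp\{-(|y|-s)_+/(b-s)\}.
\]
It is increasing and $1$-Lipschitz, it fixes $[-s,s]$ pointwise, and
$|f(y)|\le|y|\wedge b$. Apply $f$ to each coordinate of a point $x\in K$ with
$\gamma(x)\le s$ and $|x_j|\le a_j'$ for all $j$. The distance to
$\gamma(x)\one$ does not increase, so the image lies in $K$. It also lies in the
box with half-sides $a_j''=a_j'\wedge b$. The map is injective, and its Jacobian
in the coordinates with $a_j'>0$ is at least
\[
\exp\Bigl\{-\sum_j\frac{|x_j-\gamma(x)|}{b-s}\Bigr\}
\ge e^{-\varepsilon n/(b-s)}.
\]
At least $n/3$ entries of $a'$ are at least one, so the volume of the box is
multiplied by at most $b^{n/3}$. It follows that
\[
\Pp_{a'}(K\cap\{\gamma\le s\})
\le e^{\varepsilon n/(b-s)}b^{n/3}\,\Pp_{a''}(K).
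\]
By maximality, $\Pp_{a''}(K)\le\Pp_a(K)\le8\Pp_{a'}(K)$. Hence
$\mu_{a'}\{\gamma\le s\}\to0$, and $\gamma\to1$ in mean square under
$\mu_{a'}$. It remains to note that
$n^{-1}|x-\one|^2\le2\varepsilon^2\gamma(x)^2+2(\gamma(x)-1)^2$ on $K$.
\end{proof}

Lemma~\ref{lem:average} with $a'=a$ shows that $\mu_a\{X_j>0.9\}\ge3/4$ for all
but $o(n)$ indices. One of these indices has $a_j\le1$, and
Lemma~\ref{lem:largest} applies to it. So the largest scale is one, and at least
$n/2$ scales equal one.

Since $a$ is nonconstant, there is an index $i$ with $a_i<1$. Let $a'$ be
obtained by raising $a_i$ to one. We check that
$\Pp_{a'}(K)/\Pp_a(K)=\E g_i(U)\ge1/8$. If $a_i\ge1/2$, then
$\E g_i(U)\ge a_i\E g_i(a_iU)=a_i$. If $a_i<1/2$ and $\gamma(x)\ge3/4$, then
replacing $x_i\in[-a_i,a_i]$ by any $y\in[1/2,1]$ does not increase the distance
from $x$ to $\gamma(x)\one$. Thus $g_i(y)\ge\mu_a\{\gamma\ge3/4\}\to1$ for these
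$y$, by the preceding proof, and $\E g_i(U)\ge1/4-o(1)$.

Lemma~\ref{lem:average} therefore applies to $a'$. Under $\mu_{a'}$ the
coordinates of unit scale are exchangeable, and there are more than $n/2$ of
them. Hence $X_i\to1$ in $\mu_{a'}$-probability. The density of $X_i$ is
unimodal, so it tends to zero uniformly on $[-1,1-\eta]$ for each $\eta>0$. This
density is $g_i/\{2\E g_i(U)\}\ge g_i/2$, so $g_i$ does the same. The second
relation in \eqref{eq:stationary} now forces $a_i\to1$, and then
\[
\mu_a\{X_i\le0.9a_i\}=\frac1{2a_i}\int_{-a_i}^{0.9a_i}g_i(x)\,dx
\longrightarrow0.
\]
Lemma~\ref{lem:largest} gives $a_i=1$. This contradiction completes the proof of
Theorem~\ref{thm:remote}.
\qed

\section{Fixed-confidence calibration}\label{sec:fixed}

For $n\ge2$ the function $q_n$ decreases continuously and strictly from one to
zero on $[0,n]$, so $r_{n,\alpha}$ is well defined. By the central limit
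theorem, $r_{n,\alpha}\to r_{\infty,\alpha}=\{\Phi^{-1}(1-\alpha/2)\}^2$.

\begin{theorem}[uniform calibration]\label{thm:calibration}
There are absolute constants $0<\alpha_1<\alpha_2<\alpha_0$ with the following
properties.
\begin{enumerate}
\item[(i)] If $n\ge2$, $0<\alpha\le\alpha_1$, and $X_1,\ldots,X_n$ are
independent with possibly different laws in $\mathcal F_{\su}$, then
$\Pp\{Z_n^2>r_{n,\alpha}\}\le\alpha$.
\item[(ii)] If $\alpha_2\le\alpha\le\alpha_0$, then
\[
\liminf_{n\to\infty}\ \sup_{F\in\mathcal F_{\su}}
\Pp_F\{Z_n^2>r_{n,\alpha}\}>\alpha.
\]
\item[(iii)] For every $0<\alpha<\alpha_0$ there is $c_\alpha>0$ such that
\eqref{eq:calibration} holds whenever $n\ge2$ and $F\in\mathcal F_{\su}$ is
supported by an interval $[-b,b]$ with $b^2\le c_\alpha(n/\log n)\Var_FX$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $X_i=R_iU_i$, with positive scales $R_i$ independent of the $U_i$. The
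rejection probability is $\E Q_{n,r}(R_1,\ldots,R_n)$ with $r=r_{n,\alpha}$.

(i) The numbers $q_n(r_0)$, $n>r_0$, are positive and have a positive limit. If
$\alpha_1$ is below their infimum, Theorem~\ref{thm:remote} covers all $n>r_0$.
For the finitely many other $n$, decrease $\alpha_1$ so that
$r_{n,\alpha}\ge n-1/4$. For identically distributed observations this is within
the range of \citet{benjamini1983}; in general we argue as follows. The ball
$\{|x-\one|^2<n-r\}$ lies in $(1/2,\infty)^n$, and $(e^y-1)^2$ is convex where
$e^y>1/2$. So the ball is convex in logarithmic coordinates. By
\eqref{eq:balls}, the image $\log K$ of the cone in these coordinates is convex
too. By Pr\'ekopa's theorem,
\[
Q_{n,r}(e^{t_1},\ldots,e^{t_n})
=2^{1-n}\int_{\log K}\prod_ie^{y_i-t_i}\one_{\{y_i\le t_i\}}\,dy
\]
is log-concave in $t$. Being symmetric, it does not decrease when each $t_i$ is
replaced by the mean of $t$. Hence it is at most $q_n(r)$.

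(ii) We use the perturbation by a vanishing scale considered by
\citet{basu1991} and \citet{lenzi2026}, but keep the expected number of
unit-scale observations bounded. Take $m$ unit scales and $n-m$ zeros in
\eqref{eq:expansion}, and let $n\to\infty$. This gives
$q_m(3)=\alpha_0+B(3)m^{-2}+O(m^{-3})$, with $B(3)>0$. Let $N$ be Poisson with
mean $\lambda$, and set $q_0=0$. Since $\Pp\{\lambda/2\le N\le2\lambda\}$ tends
to one exponentially fast, we can fix $\lambda$ with $\E q_N(3)>\alpha_0$. By
continuity, $\E q_N(r_{\infty,\alpha})>\alpha$ on an interval
$[\alpha_2,\alpha_0]$.

Now let $R_i=1$ with probability $\lambda/n$, and $R_i=n^{-2}$ otherwise. The
observations at the small scale change $\sum X_i$ and $\sum X_i^2$ by at most
$1/n$. Given that exactly $j\ge1$ scales equal one, the rejection probability
therefore tends to $q_j(r_{\infty,\alpha})$. By Fatou's lemma, the lower limit
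of the unconditional probability is at least $\E q_N(r_{\infty,\alpha})$.

(iii) Rescale so that $b=1$. Then $R_i\le1$, and $\mu=\E R_1^2=3\Var_FX$
satisfies
\[
\frac{3\log n}{c_\alpha n}\le\mu\le1.
\]
A small $c_\alpha$ thus forces $n$ to be large, and $r_{n,\alpha}$ lies in a
fixed compact subset of $(3,\infty)$. By \eqref{eq:expansion}, there are
$c,m_1>0$, depending only on $\alpha$, such that $Q_{n,r}(a)-\alpha\le-cD$
whenever $m\ge m_1$. This is also true for constant $a$, with $m=n$ and $D=0$.
Taking $a=(R_1,\ldots,R_n)$ and using $D\le1$, we obtain
\begin{equation}
\Pp_F\{Z_n^2>r_{n,\alpha}\}-\alpha\le-c\,\E D+(1+c)\Pp\{m<m_1\}.
\label{eq:balance}
\end{equation}
Choose $c_\alpha$ so small that $n\mu\ge\max(1,2m_1)$ and
$(n-1)\mu\ge10\log n$. Put $p=\Pp\{R_1^2<\mu/2\}$. Since $\sum R_i^2\le n$,
\[
\E D\ge\frac{n-1}{n^2}\Var(R_1^2)\ge\frac{p\mu^2}{8n}\ge\frac p{8n^3}.
\]
Also $m\ge\sum R_i^2$. So on $\{m<m_1\}$ some $R_i^2$ is below $\mu/2$, while
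the others sum to less than $m_1$. Using $\E e^{-R_1^2}\le e^{-\mu/2}$, we get
\[
\Pp\{m<m_1\}\le np\,e^{m_1-(n-1)\mu/2}\le p\,e^{m_1}n^{-4}.
\]
After a last decrease of $c_\alpha$, $n$ is so large that the right side of
\eqref{eq:balance} is nonpositive.
\end{proof}

\begin{remark}[the support condition]
The parents used in (ii) have $b^2/\Var_FX\sim3n/\lambda$. For
$\alpha_2\le\alpha<\alpha_0$, the condition in (iii) is therefore optimal up to
a factor of order $\log n$.
\end{remark}

\appendix

\section{Calculation of the coefficients}\label{app:coefficients}

We prove \eqref{eq:identify}. Put $z=\zeta\sqrt{s/3}$ and $X=\sqrt3\,U$, so that
$\E X^2=1$, $\E X^4=9/5$ and $\E X^6=27/7$. From
$\log\cosh y=y^2/2-y^4/12+y^6/45+O(y^8)$ we obtain, as $u\to0$,
\begin{align*}
M(\zeta,su)
&=\E\exp\Bigl\{\beta uX^2-\frac{z^4u^2X^4}{12}+\frac{z^6u^3X^6}{45}
+O(u^4)\Bigr\}\\
&=1+\beta u+\frac95\Bigl(\frac{\beta^2}2-\frac{z^4}{12}\Bigr)u^2
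+\frac{27}7\Bigl(\frac{\beta^3}6-\frac{\beta z^4}{12}+\frac{z^6}{45}\Bigr)u^3
+O(u^4).
\end{align*}
Taking logarithms gives
\begin{equation}
\beta_2=\frac25\beta^2-\frac3{20}z^4,
\qquad
\beta_3=\frac8{105}\beta^3-\frac6{35}\beta z^4+\frac3{35}z^6.
\label{eq:betas}
\end{equation}
Apply \eqref{eq:inversion} with $V=v/3$ and with $S$ normal of mean $y/\sqrt3$
and variance $v/3$, where now $v>0$ is a free parameter. The result is
\[
\int e^{v\beta+yz}\,d\nu_r=2\{1-\Phi(x-y/\sqrt v)\},\qquad x=\sqrt r.
\]
We have $|z|^2=\kappa/3$, $|\beta|\le\kappa/2$ and
$\operatorname{Re}\beta\le(2-\kappa)/6$. By \eqref{eq:integrable} we may
therefore differentiate under the integral at $(v,y)=(1,0)$. This gives
$\int e^\beta\beta^k\,d\nu_r=0$ for $k\ge1$, and
\[
\int e^\beta\beta^kz^j\,d\nu_r
=2\phi(x)H_{j-1}(x)\,\frac{d^k}{dv^k}v^{-j/2}\Big|_{v=1}
\qquad(j\ge1,\ k\ge0).
\]
Thus the monomials $z^4$, $\beta z^4$, $\beta^2z^4$, $z^6$ and $z^8$ contribute
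$2\phi H_3$, $-4\phi H_3$, $12\phi H_3$, $2\phi H_5$ and $2\phi H_7$,
respectively. Substituting these values in \eqref{eq:betas} and in
\[
\frac12\beta_2^2=\frac2{25}\beta^4-\frac3{50}\beta^2z^4+\frac9{800}z^8
\]
yields \eqref{eq:identify} with the coefficients \eqref{eq:coefficients}. At
$x=\sqrt3$ the polynomials $H_3$, $H_5$ and $H_7$ equal $0$, $-6\sqrt3$ and
$48\sqrt3$, which gives \eqref{eq:at3}. The functions $A$ and $B_1+B_2$ agree
with the equal-scale coefficients in \citet[(3.25) and (A.8)]{lenzi2026}.

\end{document}
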